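# A Short Proof of the Asymptotic Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Summary

A short proof is given of the asymptotic representation theorem in the full generality of van der Vaart (1991): nets of experiments, an arbitrary parameter set, any dominated limit, and possibly nonmeasurable statistics with values in a metric space. Only a numerical inequality is carried to the limit. The Hahn–Banach theorem turns it into an increasing family of tests, and inverting this family gives the randomized estimator. The proof needs no subnets, conditional distributions or compactification, and no separate treatment of finite parameter sets.

*Key words:* Asymptotic representation theorem; Hahn–Banach theorem; Limit experiment; Randomized estimator.

## 1 Introduction

This paper is concerned with the proof of the *asymptotic representation theorem*, according to which the limit laws of statistics in a convergent net of experiments can all be produced by one randomized estimator in the limit experiment. The result goes back to Le Cam (1972, Proposition 8). The form proved here is Theorem 3.1 of van der Vaart (1991), who derives from it convolution theorems, minimax theorems and bounds on the power of tests.

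Earlier proofs are of two kinds. The first constructs a *joint limit* of the statistics and the likelihood ratios. Van der Vaart (1991, §§ 9–10) does this for a finite parameter set, using Prohorov's theorem for nonmeasurable nets, and then takes a regular conditional distribution. To reach an arbitrary parameter set he compactifies the decision space and extracts a second subnet, now of Markov kernels. That stage rests on Tychonov's theorem and on a representation of bilinear forms by kernels (Strasser, 1985, Theorem 6.11). The Borel isomorphism theorem is then used to convert the kernel into an estimator. Janssen & Ostrovski (2013, § 4) give an elementary treatment for sequences and standard Borel spaces. They adjoin a measure to each experiment, show that convergence is preserved, pass to a subsequence and apply Le Cam's third lemma. The familiar short proofs of this kind (van der Vaart, 1998, Theorem 7.10; Fujiwara & Yamagata, 2022, Appendix A) are for Gaussian limits.

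The second kind goes through the *comparison of experiments*; see Le Cam (1972, 1986), Strasser (1985) and Torgersen (1991). Convergence of likelihood ratios is related to deficiencies, and the limit laws are shown to be the image of the limit experiment under a transition. It then remains to represent the transition by a kernel and the kernel by an estimator. Liese & Steinke (1997) and Pollard (2000) shorten the first part of this route, with the minimax bound as their goal.

The present proof is closest to the second kind, but dispenses with its intermediate objects. At each stage of the net, no statistic can earn more than the optimal Bayes gain. This inequality passes to the limit. One application of the Hahn–Banach theorem then gives, for every Borel set of decisions, a test whose power is the limiting probability of that set. Larger sets get larger tests, so a quantile transformation yields the estimator.

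The individual devices are classical. The inequality is the criterion of Blackwell (1953) and Le Cam (1964) for comparing experiments. Integrals of homogeneous functions of densities underlie the conical measures of Le Cam (1986). Extending a linear functional below an integral of support functions, and then applying $L_1$ duality, is the method of Strassen (1965, Theorem 1). Working with rational levels is borrowed from the construction of conditional distributions in Doob (1953). For randomization by a uniform variable see Wald & Wolfowitz (1951) and van der Vaart (1991, Lemma 9.1).

The contribution lies in the arrangement, which saves work in three places.

(i) One side of the inequality involves only the statistics and the other only the likelihood ratios. Their joint behaviour is never needed, and nonmeasurability costs just one inner expectation.

(ii) The extension handles all parameters at once.

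(iii) The inequality is transferred to Borel simple functions *before* the extension is made. The topology of the decision space thus plays no part in the extension, and the extended functional never has to be represented by a kernel.

Convergence of experiments is recalled in § 2 and the theorem is stated in § 3. The inequality and the tests are obtained in § 4, and the estimator is constructed in § 5.

Besides elementary measure theory and Euclidean geometry, three textbook facts are used.

(a) A linear functional on a subspace of a real vector space $V$, bounded above there by a sublinear functional $N:V\to\mathbb R$, has a linear extension to $V$ that is bounded above by $N$ (Folland, 1999, Theorem 5.6).

(b) For $\sigma$-finite $\mu$, every bounded linear functional on $L_1(\mu)$ has the form $q\mapsto\int q\phi\,d\mu$ with $\phi$ bounded and measurable (Folland, 1999, Theorem 6.15).

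(c) For a finite Borel measure $Q$ on a metric space $\mathbf D$, the space $C_b(\mathbf D)$ of bounded continuous functions is dense in $L_1(Q)$. (Borel sets can be approximated from inside by closed sets $K$, see Billingsley (1968, Theorem 1.1), and $(1-nd(\cdot,K))^+\downarrow 1_K$.)

For a bounded function $Z$ on a probability space, the inner expectation $E_*Z$ is the supremum of $EY$ over bounded measurable $Y\le Z$, and $E^*Z=-E_*(-Z)$. A function is *simple* if it is Borel measurable and takes finitely many values. For a finite set $I$ and $v,w\in\mathbb R^I$ we write $v\cdot w=\sum v_hw_h$ and $|v|=\sum|v_h|$, while $\|v\|$ is the Euclidean norm.

## 2 Convergence of Experiments

Let $H$ be any nonempty set. Consider a net of experiments $\mathscr E_\alpha=(\mathscr X_\alpha,\mathscr B_\alpha,P_{\alpha,h}:h\in H)$ and a further experiment $\mathscr E=(\mathscr X,\mathscr B,P_h:h\in H)$. The net *converges* to $\mathscr E$ if, for all finite $I\subset H$ and all $h\in H$,

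$$
\mathscr L_h\left(\Big(\frac{dP_{\alpha,i}}{dP_{\alpha,h}}\Big)_{i\in I}\right)\to
\mathscr L_h\left(\Big(\frac{dP_i}{dP_h}\Big)_{i\in I}\right)
\tag{2.1}
$$

weakly on $\mathbb R^I$. The likelihood ratios are quotients of densities. Up to null sets under $h$, they do not depend on the dominating measure.

Throughout, $\mathscr E$ is *dominated*: each $P_h$ has a density $p_h:\mathscr X\to[0,\infty)$ relative to a fixed $\sigma$-finite measure $\mu$. This is not required of $\mathscr E_\alpha$. Once a finite $I\subset H$ has been fixed, put

$$
\mu_\alpha=\sum_{h\in I}P_{\alpha,h},\qquad p_\alpha=(p_{\alpha,h})_{h\in I},\qquad p=(p_h)_{h\in I},
$$

where $p_{\alpha,h}:\mathscr X_\alpha\to[0,1]$ is a density of $P_{\alpha,h}$ relative to $\mu_\alpha$. We need only the following well-known consequence of (2.1).

LEMMA 2.1. *If $\mathscr E_\alpha$ converges to $\mathscr E$, and $\psi:\mathbb R^I\to\mathbb R$ is continuous with $\psi(av)=a\psi(v)$ for $a\ge0$, then*

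$$
\int\psi(p_\alpha)\,d\mu_\alpha\to\int\psi(p)\,d\mu .
$$

*Proof.* The function $\chi(w)=\psi(w)/\max(1,|w|)$ is bounded and continuous. If $v\ge0$ and $v_h>0$, then $\chi(v/v_h)=\psi(v)/|v|$. Hence $\psi(v)=\sum_{h:v_h>0}v_h\chi(v/v_h)$ for all $v\ge 0$, and (2.1) gives

$$
\int\psi(p_\alpha)\,d\mu_\alpha=\sum_{h\in I}E_h\chi(p_\alpha/p_{\alpha,h})
\to\sum_{h\in I}E_h\chi(p/p_h)=\int\psi(p)\,d\mu.\qquad\square
$$

## 3 Asymptotic Representation Theorem

Let $T_\alpha:\mathscr X_\alpha\to\mathbf D$ be arbitrary maps into a metric space $(\mathbf D,d)$. Suppose that there are Borel probability measures $Q_h$ on $\mathbf D$ with

$$
E_h^*g(T_\alpha)\to\int g\,dQ_h,\qquad g\in C_b(\mathbf D),\ h\in H,
\tag{3.1}
$$

and that some complete, separable $\mathbf D_0\subset\mathbf D$ satisfies

$$
Q_h(\mathbf D_0)=1,\qquad h\in H.
\tag{3.2}
$$

Replacing $g$ by $-g$ shows that (3.1) also holds for inner expectations.

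A *randomized estimator* in $\mathscr E$ is a jointly measurable map $t:\mathscr X\times[0,1]\to\mathbf D$, where $[0,1]$ and $\mathbf D$ carry their Borel $\sigma$-fields. It is evaluated at $(X,U)$, where under $h$ the observation $X$ has law $P_h$, and $U$ is uniform on $[0,1]$ and independent of $X$.

THEOREM 3.1 (van der Vaart, 1991). *If $\mathscr E_\alpha$ converges to the dominated experiment $\mathscr E$ and the maps $T_\alpha$ satisfy* (3.1) *and* (3.2), *then some randomized estimator $t$ in $\mathscr E$ has*

$$
\mathscr L_h(t(X,U))=Q_h\qquad\text{for all }h\in H.
$$

The proof occupies §§ 4 and 5, where the hypotheses of the theorem are in force.

## 4 An Inequality and a Family of Tests

The first lemma is the only place where the statistics $T_\alpha$ appear. Think of $f_h(y)$ as the gain from decision $y$ when $h$ is true.

LEMMA 4.1. *For every finite $I\subset H$ and all simple functions $f_h:\mathbf D\to\mathbb R$, $h\in I$,*

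$$
\sum_{h\in I}\int f_h\,dQ_h\le\int\max_{y\in\mathbf D}\sum_{h\in I}p_h(x)f_h(y)\,d\mu(x).
\tag{4.1}
$$

*Proof.* Let $C\subset\mathbb R^I$ be the convex hull of the finitely many values of $f=(f_h)_{h\in I}$, and put $\psi(v)=\max_{c\in C}c\cdot v$. The right side of (4.1) is $\int\psi(p)\,d\mu$.

Let $g:\mathbf D\to C$ be continuous. For bounded measurable $Y_h\le g_h(T_\alpha)$ we have, pointwise on $\mathscr X_\alpha$,

$$
\sum_{h\in I}Y_h\,p_{\alpha,h}\le g(T_\alpha)\cdot p_\alpha\le\psi(p_\alpha).
$$

Integrating the two outer members and taking suprema over the $Y_h$ gives

$$
\sum_{h\in I}E_{h,*}\,g_h(T_\alpha)\le\int\psi(p_\alpha)\,d\mu_\alpha .
$$

By (3.1) and Lemma 2.1 it follows that

$$
\sum_{h\in I}\int g_h\,dQ_h\le\int\psi(p)\,d\mu.
\tag{4.2}
$$

It remains to replace $g$ by $f$. With $Q=\sum_{h\in I}Q_h$, use (c) to choose continuous $g^n:\mathbf D\to\mathbb R^I$ such that $\int\|g^n-f\|\,dQ\to0$. The nearest-point projection $\Pi$ onto $C$ does not increase distances and fixes the values of $f$, so $\|\Pi g^n-f\|\le\|g^n-f\|$. Apply (4.2) to $g=\Pi g^n$ and let $n\to\infty$. □

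The second lemma matches the limiting probabilities by powers of tests, in a way that respects inclusion.

LEMMA 4.2. *There are measurable functions $\phi_A:\mathscr X\to[0,1]$, indexed by the Borel sets $A\subset\mathbf D$, such that $\phi_A\le\phi_B$ $\mu$-almost everywhere whenever $A\subset B$, and*

$$
\int\phi_A\,dP_h=Q_h(A),\qquad h\in H.
\tag{4.3}
$$

*Proof.* Write $q\otimes f$ for the function $(x,y)\mapsto q(x)f(y)$. Let $V$ be the linear span of all such functions with $q:\mathscr X\to\mathbb R$ integrable under $\mu$ and $f:\mathbf D\to\mathbb R$ simple. For $F\in V$ set

$$
N(F)=\int\max_{y\in\mathbf D}F(x,y)\,d\mu(x).
$$

The integrand is a maximum of finitely many integrable functions, so $N$ is finite. It is clearly sublinear. On the subspace of finite sums $\sum p_h\otimes f_h$ define

$$
\Lambda\Big(\sum p_h\otimes f_h\Big)=\sum\int f_h\,dQ_h .
$$

If the sum on the left is the zero function, then (4.1), applied to $(f_h)$ and to $(-f_h)$, shows that the right side vanishes. Thus $\Lambda$ is well defined and linear, and (4.1) says that $\Lambda\le N$. By (a), extend $\Lambda$ to $V$ with $\Lambda\le N$. The extension is monotone, since $F\le0$ implies $\Lambda(F)\le N(F)\le0$.

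For a Borel set $A$ we have $\pm\Lambda(q\otimes1_A)\le N(\pm q\otimes 1_A)\le\int|q|\,d\mu$. By (b) there is therefore a bounded measurable $\phi_A$ with

$$
\Lambda(q\otimes1_A)=\int q\phi_A\,d\mu
$$

for all integrable $q$. The choice $q=p_h$ gives (4.3). If $A\subset B$ and $q\ge0$, then monotonicity and the preceding bound give

$$
0\le\int q\phi_A\,d\mu\le\int q\phi_B\,d\mu\le\int q\,d\mu .
$$

Hence $0\le\phi_A\le\phi_B\le1$ almost everywhere. After a change on a null set, each $\phi_A$ takes all its values in $[0,1]$. □

## 5 Proof of Theorem 3.1

(i) Let $\gamma:\mathbf D\to[0,1]$ be any Borel map. We first represent the laws $Q_h\circ\gamma^{-1}$. With $r$ ranging over the rationals in $[0,1]$, put

$$
s(x,u)=\inf\{r:u\le\phi_{\{\gamma\le r\}}(x)\},\qquad\inf\emptyset=1 .
$$

For $0<a\le1$,

$$
\{s<a\}=\bigcup_{r<a}\{(x,u):u\le\phi_{\{\gamma\le r\}}(x)\},
$$

so $s$ is jointly measurable. Under the law of $(X,U)$, by Lemma 4.2, the countably many sets in this union increase with $r$ up to null sets and have probabilities $Q_h(\gamma\le r)$. Consequently

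$$
\Pr\nolimits_h(s(X,U)<a)=\sup_{r<a}Q_h(\gamma\le r)=Q_h(\gamma<a).
$$

Thus $\mathscr L_h(s(X,U))=Q_h\circ\gamma^{-1}$ for every $h$.

(ii) It now suffices to choose $\gamma$ so that some Borel map $\rho:[0,1]\to\mathbf D$ satisfies $\rho(\gamma(y))=y$ for $y\in\mathbf D_0$. Indeed, by (i) and (3.2), the estimator $t=\rho\circ s$ then has law $Q_h\circ(\rho\circ\gamma)^{-1}=Q_h$ under every $h$.

A standard coding provides such a pair. Let $y_1,y_2,\ldots$ be dense in $\mathbf D_0$. For $y\in\mathbf D_0$ let $n_j(y)$ be the least $n$ with $d(y,y_n)<1/j$, and put

$$
\gamma(y)=\sum_{j=1}^\infty2^{-(n_1(y)+\cdots+n_j(y))}.
$$

Set $\gamma=0$ outside the closed set $\mathbf D_0$. Then $\gamma$ is Borel.

Conversely, each $z\in(0,1]$ has a unique nonterminating binary expansion $z=\sum_j2^{-(m_1(z)+\cdots+m_j(z))}$, in which the positive integers $m_j(z)$ are Borel functions of $z$. On the Borel set of those $z$ for which $(y_{m_j(z)})_j$ is Cauchy, let $\rho(z)$ be the limit, which exists by completeness. Elsewhere in $[0,1]$ let $\rho(z)=y_1$. Then $\rho$ is Borel, being a pointwise limit of Borel maps, and $\rho(\gamma(y))=\lim_jy_{n_j(y)}=y$ for $y\in\mathbf D_0$. □

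*Note.* Nothing is lost in reducing the asymptotic hypotheses to (4.1). If a randomized estimator $t$ has the laws $Q_h$, then the left side of (4.1) equals $\iint\sum_h p_h(x)f_h(t(x,u))\,du\,d\mu(x)$, which is at most the right side. Under (3.2), therefore, (4.1) is necessary and sufficient for a representation. This is the Blackwell–Le Cam criterion in the present setting, and it has been proved above rather than invoked.

## Résumé

Nous donnons une démonstration courte du théorème de représentation asymptotique, dans toute la généralité de van der Vaart (1991). Seule une inégalité numérique passe à la limite. Le théorème de Hahn–Banach la transforme en une famille croissante de tests, dont l'inversion fournit l'estimateur randomisé. La démonstration n'utilise ni extraction de sous-suites généralisées, ni lois conditionnelles, ni compactification.
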